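\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the number of gross errors corrected by an $\ell_1/\ell_1$ solver,\\
and the distortion at which one error can defeat it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacques proved that an $\ell_1/\ell_1$ solver stably recovers $K$-sparse signals of $\R^N$ under two conditions on the sensing matrix. His bound grows with the amplitude of the corruptions. We determine how many arbitrary corruptions can be removed from it. Suppose that both conditions hold with relative constant $\delta\le 10^{-4}$, that $N\ge 2K$ and that $K\ge\delta^{-10}\log^6(eN/K)$. Then the matrix necessarily corrects of the order of $\delta^{-2}K\log(eN/K)$ gross errors, and this order is optimal. We also find the exact $\ell_1/\ell_2$ distortion $\gamma_*\approx1.142$ at which error correction stops being automatic. Any smaller distortion, at sparsity a large enough multiple of $K$, forces the correction of $K\log(eN/K)$ errors. For any larger distortion, a single error can make the solver fail by an arbitrary amount.
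\end{abstract}

\paragraph*{Conventions:} We write $\|\cdot\|$ for the Euclidean or operator norm, $\be_j$ for the canonical vectors and $\Sigma_K$ for the $K$-sparse vectors of $\R^N$. For an index set $I$, $\R^I$ is the space of vectors supported in $I$ and $u_I$ is the restriction of $u$ to $I$. For an integer $S$, $u_S$ keeps the $S$ entries of $u$ of largest modulus. We set
$$
L=\log(eN/K),\qquad e_0(K)=\|x-x_K\|_1/\sqrt K .
$$
The entrywise product is $\circ$. As in \cite{J}, $\sign 0=-1$, and $\sgn$ is the variant with $\sgn0=0$. The letter $g$ always denotes a standard Gaussian variable or vector. The positive constants $C,c$ are absolute and may change from line to line.

\section{Introduction}

A signal $x\in\R^N$ is measured as $y=\Phi x+n$, with $\Phi\in\R^{M\times N}$ and $\|n\|_1\le\epsilon$. It is estimated by any
\begin{equation}
x^*\in\argmin_{u\in\R^N}\|u\|_1\quad{\rm s.t.}\quad\|y-\Phi u\|_1\le\epsilon. \tag{BPDN-$\ell_1$}
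\end{equation}
Jacques \cite{J} analyzed this program under two conditions. With both of his constants $\delta_{2K},\delta_{3K}$ set to $\delta\nu$, where $\nu>0$, they read
\begin{align}
\big|\tfrac1M\|\Phi u\|_1-\nu\|u\|\big|&\le\delta\nu\|u\|, \label{A}\\
\big|\tfrac1M\scp{\sign(\Phi u)}{\Phi v}\big|&\le\delta\nu\|v\|, \label{B}
\end{align}
for all orthogonal $u\in\Sigma_{2K}$ and $v\in\Sigma_K$. When $\delta_{2K}+\delta_{3K}\le\nu-\frac12$, he obtains $\|x^*-x\|\le8\epsilon/M+12e_0(K)$. The motivation is sparse noise, but this bound makes no use of the sparsity of $n$. We ask for which $S$ the same two conditions allow $\epsilon$ to be replaced by $\epsilon-\|n_S\|_1$. When this is possible, we say that $S$ gross errors are corrected.

For Gaussian matrices much is known. A constant fraction of errors can be corrected \cite{Li}, and the critical fraction for $\ell_1$ regression is about $0.239$ \cite{DMT,KP}. The deterministic analyses in \cite{ABJN,CCD,KP} use a hypothesis that involves the corrupted rows: a restricted isometry property (RIP) of the matrix augmented by the identity, or bounds on its row submatrices. The ordinary RIP cannot replace such a hypothesis, since the identity matrix corrects no error.

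Section~\ref{sec:count} shows that \eqref{A} and \eqref{B} force $S$ to be of order $\delta^{-2}KL$, and no more, when $\delta$ is small and $K\ge\delta^{-10}L^6$. The main step is a lower bound on the size of \emph{any} set of rows that carries a fixed share of the $\ell_1$ mass, whatever the other rows are. Section~\ref{sec:thr} gives the exact distortion threshold for correcting even one error. Its extremal example also shows that the numerical condition of \cite{J} is too weak to correct one error.

The proofs borrow several ideas. The splitting of the error into sorted blocks follows \cite{Can,J}. The comparison of clean and corrupted rows is that of \cite{DMT,KP}. The positivity argument of Lemma~\ref{lem:key} is in the spirit of the harmonic lower bound for zonotopes in \cite{BLM}. The pigeonhole step in Section~\ref{sec:thr} is a volume argument as in \cite{DIPW}.

\section{BPDN-$\ell_1$ error correction}
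\label{sec:count}

\begin{theorem}
\label{thm:count}
Let $N\ge2K$, $0<\delta\le10^{-4}$ and $K\ge\delta^{-10}L^6$.
\begin{itemize}
\item[(i)] If $\Phi$ satisfies \eqref{A} and \eqref{B} and $S\le c\,\delta^{-2}KL$, then for all $x$ and all $\|n\|_1\le\epsilon$,
\begin{equation}
\label{main}
\|x^*-x\|\ \le\ 8\,\frac{\epsilon-\|n_S\|_1}{\nu M}+3\,e_0(K).
\end{equation}
\item[(ii)] If $\Phi$ satisfies only \eqref{A}, then \eqref{main} holds for $S\le c\,\delta^{-2}KL/\log^2(1/\delta)$.
\item[(iii)] Let $S_0=\lceil C\delta^{-2}KL\rceil$. For each $M\ge S_0$ there are $\Phi$ and $\nu$ satisfying \eqref{A} and \eqref{B} such that no decoder recovers all $x\in\Sigma_K$ under all $S_0$-sparse noises, even if it knows $\|n\|_1$.
\end{itemize}
\end{theorem}

Part (iii) comes from the feasibility of the conditions with $S_0$ rows. We claim no novelty for this fact: sign-product embeddings of Gaussian matrices are treated by VC methods in \cite[Theorem 1.16]{BL}. A short proof is included for completeness.

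\begin{lemma}
\label{lem:gauss}
If $N\ge2K$, $0<\delta\le1$ and $M\ge C\delta^{-2}KL$, a standard Gaussian matrix satisfies \eqref{A} and \eqref{B} with $\nu=\sqrt{2/\pi}$, with probability at least $1/2$.
\end{lemma}

\begin{proof}
The mean of $\frac1M\scp{\sign(\Phi u)}{\Phi v}$ is $\nu\scp uv/\|u\|$, or $0$ if $u=0$. Let $D$ be the largest deviation from this mean over $u,v\in\Sigma_{2K}$ with $\|v\|=1$. By linearity in $v$, we lose a factor $2$ by restricting $v$ to a net $\mathcal N$ of $e^{CKL}$ unit vectors. Symmetrization with independent signs $\varepsilon_l$ gives $\E D\le\frac4M\E\max_{v\in\mathcal N}V_v$, where
$$
V_v=\sup_{u\in\Sigma_{2K}}\Big|\sum_l\varepsilon_l\,\sign((\Phi u)_l)\,(\Phi v)_l\Big|.
$$
The functions $\sign\scp{\cdot}{u}$, $u\in\Sigma_{2K}$, have VC dimension at most $CKL$, by Sauer's lemma on each support. Their $L_2$ covering numbers at scale $s\le1$ are thus at most $(2/s)^{CKL}$ for every probability measure \cite[Chapter 8]{V}. Use weights proportional to $(\Phi v)_l^2$. Dudley's inequality yields $\E_\varepsilon V_v\le C\sqrt{KL}\,\|\Phi v\|$. Bounded differences and a union bound then give $\E_\varepsilon\max_vV_v\le C\sqrt{KL}\max_v\|\Phi v\|$. Since $\E\max_v\|\Phi v\|\le\sqrt M+C\sqrt{KL}$, we get $\E D\le C\sqrt{KL/M}$. Markov's inequality concludes.
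\end{proof}

\paragraph*{Remarks on $\delta$ and $\epsilon$:} In the range of Theorem~\ref{thm:count}, every matrix that meets \eqref{A} and \eqref{B} with the Gaussian number $O(\delta^{-2}KL)$ of rows corrects a constant fraction of adversarial errors. We have not optimized the exponents in the restriction on $K$, and we do not know whether the logarithm in (ii) is needed. For sparse $x$ and $n$, \eqref{main} gives exact recovery when $\epsilon=\|n\|_1$. This knowledge can be dispensed with: the proof shows that any minimizer of
$$
J(u)=\frac{\|y-\Phi u\|_1}{\nu M}+\frac{\|u\|_1}{3\sqrt K}
$$
lies within $8\|n-n_S\|_1/(\nu M)+3e_0(K)$ of $x$.

\medskip
From now on $\varphi_1,\dots,\varphi_M$ are the rows of $\Phi/(\nu M)$. Given a set $T$ of rows, put
$$
p(u)=\sum_{l\in T}|\scp{\varphi_l}u|,\qquad q(u)=\sum_{l\notin T}|\scp{\varphi_l}u|,\qquad f=p+q,\qquad z(u)=\sum_l\sgn(\scp{\varphi_l}u)\,\varphi_l .
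$$
We have $\scp{z(u)}u=f(u)$ and $\scp{z(u)}w\le f(w)$. Letting $w$ range over the unit circle of the plane spanned by $u$ and $v$, we see that \eqref{A} implies
\begin{equation}
\label{conv}
|\scp{z(u)}v|\le\sqrt{(1+\delta)^2-(1-\delta)^2}\,\|v\|=2\sqrt\delta\,\|v\|\qquad\text{for orthogonal }u,v\in\Sigma_K.
\end{equation}
The lower bound needs only an averaged form of \eqref{B}:
\begin{equation}
\label{smooth}
|\E\scp{z(u+g)}v|\le\Theta(u)\|v\|,\qquad\Theta(u):=\theta\,(1+\|u\|/\sqrt K),
\end{equation}
whenever $\#I=K$, $u\in\R^I$, $g$ is standard Gaussian in $\R^I$, and $v\in\Sigma_K$ vanishes on $I$.

\begin{lemma}
\label{lem:key}
There is an absolute $\kappa\in(0,1)$ with the following property. Let $N\ge2K$, $0<\theta\le1$ and $K\ge\theta^{-10}L^6$. Assume \eqref{smooth}, and $f(u)\le2\|u\|$ on $\Sigma_K$. If $\#T\le\kappa^2\theta^{-2}KL$, then $p(\be_j)\le10^{-4}$ for some $j$.
\end{lemma}

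\begin{proof}
Suppose that $p(\be_j)>10^{-4}$ for all $j$. For each column $j$ we shall shift a Gaussian vector so that the rows of $T$ bias $z_j$ by more than \eqref{smooth} allows. To leading order, the other rows can only increase this bias.

Constants in this proof do not depend on $\kappa$. Set $R=L/\theta^2$ and $S=\#T$. Then
$$
R\ge1,\qquad R^5L\le K,\qquad1\le S\le\kappa^2RK\le\kappa^2K^{6/5},
$$
and in particular $K^{-1/5}\le\min(\kappa^{1/3},1/R)$. The indices $i,k$ run over $T$, and $l$ runs over all rows. If $\#I=K$ and $P$ is an orthogonal projection of $\R^I$, then
\begin{equation}
\label{proj}
\sum_l\|P\varphi_{l,I}\|=\sqrt{\pi/2}\;\E f(Pg)\le3\sqrt{\rank P}.
\end{equation}

\emph{Step 1: choice of a support.} Let $\xi_{ij}=\sgn\varphi_{ij}$. For a set $I$ of size $K$, let $\E_j$ be the average over $j\notin I$, and define
$$
m_{li}=\E_j\,\varphi_{lj}\xi_{ij},\qquad d_l=\max_i\Big|m_{li}-\frac1K\sum_{j\in I}\varphi_{lj}\xi_{ij}\Big|.
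$$
Draw two disjoint ordered $K$-tuples $I,I'$ uniformly at random. Given $I$, $m_{li}$ is the expectation of $\frac1K\sum_{j\in I'}\varphi_{lj}\xi_{ij}$. Exchanging corresponding entries of $I$ and $I'$ preserves their joint law. Jensen's inequality and the maximal inequality for Rademacher sums therefore give
$$
\E\,d_l\le K^{-1}\sqrt{2\log(2S)}\;\E\big(\|\varphi_{l,I}\|+\|\varphi_{l,I'}\|\big).
$$
By \eqref{proj}, we can fix $I$ such that
\begin{equation}
\label{dl}
\sum_ld_l\le C\sqrt{\log(2S)/K}\le CK^{-2/5}\le C\kappa^{1/3}/R.
\end{equation}

\emph{Step 2: test vectors.} Write $\varphi_{l,I}=\sqrt K\sigma_l\omega_l$ with $\sigma_l\ge0$ and $\|\omega_l\|=1$, or $\sigma_l=0$ and $\omega_l=0$. By \eqref{proj}, $\sum_l\sigma_l\le3$. The vectors $\bar\xi_i=\xi_{i,I}/\sqrt K$ have norm at most $1$, so $\sum_i\bar\xi_i\bar\xi_i^*$ has trace at most $S$. Let $P_1$ and $P_2$ be its spectral projections on the eigenvalues exceeding $\kappa R$ and $\kappa R^3$. Their ranks are at most $\kappa K$ and $\kappa K/R^2$. Set
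$$
a_i=(\Id-P_1)\bar\xi_i,\qquad b_i=(\Id-P_2)\bar\xi_i,\qquad\alpha_{li}=\scp{\omega_l}{a_i},\qquad\beta_{li}=\scp{\omega_l}{b_i}.
$$
Let $A$ be the matrix with rows $a_i$, and view $m_l,\alpha_l,\beta_l$ as vectors of $\R^T$. The entries of $\alpha_l$ and $\beta_l$ lie in $[-1,1]$, and
\begin{equation}
\label{spread}
\|\alpha_l\|^2\le\|A\|^2\le\kappa R,\qquad\|\beta_l\|^2\le\kappa R^3.
\end{equation}
Since $\frac1K\sum_{j\in I}\varphi_{lj}\xi_{ij}=\sigma_l\scp{\omega_l}{\bar\xi_i}$, \eqref{proj} and \eqref{dl} give
\begin{equation}
\label{close}
\sum_l\|m_l-\sigma_l\alpha_l\|_\infty\le C\kappa^{1/3},\qquad\sum_l\|m_l-\sigma_l\beta_l\|_\infty\le C\kappa^{1/3}/R.
\end{equation}
Now $\sum_im_{ii}=\E_j\,p(\be_j)>10^{-4}$. For small $\kappa$ we obtain $\sum_i\sigma_i\beta_{ii}\ge c$, and then $\sum_i\sigma_i\beta_{ii}^4\ge c$ by H\"older's inequality. Also $\sum_i\sigma_i|\alpha_{ii}-\beta_{ii}|\le C\kappa^{1/3}$ by \eqref{close}. Hence, for small $\kappa$,
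\begin{equation}
\label{diag}
\sum_i\sigma_i\alpha_{ii}^2\beta_{ii}^2\ge c.
\end{equation}

\emph{Step 3: the shift.} By the Schur product theorem, the matrices
$$
(G_1)_{ik}=\scp{a_i}{a_k}\,\E_j\,\xi_{ij}\xi_{kj},\qquad(G_2)_{ik}=\scp{a_i}{a_k}\scp{b_i}{b_k}
$$
are positive semidefinite. Their diagonal entries are at most $1$. Put $Q=(\Id+G_1+G_2)^{-1}$ and $t=\theta/(\kappa\sqrt K)$. Take independent $g_0,\dots,g_3$ in $\R^I$ and define, for $j\notin I$,
$$
w_j=t\sum_{i,k}\xi_{ij}\,\scp{a_i}{g_1}\,Q_{ik}\,\scp{a_k}{g_2}\,b_k,\qquad\lambda_j=\max(1,\|w_j\|/\sqrt L),\qquad\bar w_j=w_j/\lambda_j.
$$
Both $Q^{1/2}G_1Q^{1/2}$ and $Q^{1/2}G_2Q^{1/2}$ lie between $0$ and $\Id$, so
$$
\E_j\E\|w_j\|^2=t^2\tr(G_1QG_2Q)\le t^2S\le L.
$$
Thus $\E_j\E\lambda_j^2\le2$, while $\|\bar w_j\|^2\le L\le K$. With $U=g_1+g_2+g_3$, we estimate in two ways
$$
\Delta=\E_j\E\big[\lambda_j\,z_j(g_0+U+\bar w_j)\big].
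$$

\emph{Step 4: upper bound.} Let $\bar z(u)=\E z(u+g_0)$ for $u\in\R^I$. By \eqref{smooth}, any $K$ coordinates of $\bar z(u)$ outside $I$ have Euclidean norm at most $\Theta(u)$. So fewer than $K$ of them exceed $\Theta(u)/\sqrt K$ in modulus. Let $Y_j(u)=|\bar z_j(u)|$ for those coordinates and $Y_j(u)=0$ for the others. Then
$$
|\bar z_j(u)|\le\Theta(u)/\sqrt K+Y_j(u),\qquad\E_jY_j(u)^2\le\Theta(u)^2/(N-K).
$$
By Cauchy--Schwarz, the first term contributes at most $C\theta/\sqrt K$ to $|\Delta|$. For the second, condition on $g_1,g_2$. The law of $g_3+\bar w_j$ has a density with respect to that of $g_3$, whose second moment is $e^{\|\bar w_j\|^2}\le e^L=eN/K$. Hence
$$
\E_j\E\big[\lambda_jY_j(U+\bar w_j)\big]\le\Big(\frac{2eN}K\Big)^{1/2}\Big(\frac{\E\,\Theta(U)^2}{N-K}\Big)^{1/2}\le\frac{C\theta}{\sqrt K}.
$$
We conclude that $|\Delta|\le C\theta/\sqrt K=C\kappa t$.

\emph{Step 5: lower bound.} The function $\psi(s)=\E\sgn(s+\sqrt2g)$ is odd and has bounded derivatives. Put $X_l=\scp{\omega_l}{g_1+g_2}$ and $s_{lj}=\scp{\omega_l}{w_j}$. Integrating $g_0$ and $g_3$ gives
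$$
\Delta=\sum_l\E_j\,\varphi_{lj}\,\E\big[\lambda_j\psi(X_l+s_{lj}/\lambda_j)\big].
$$
Expand $\psi$ around $X_l$. Negating both $g_1$ and $g_2$ changes the sign of $X_l$ and preserves $s_{lj}$ and $\lambda_j$. So the terms of order $0$ and $2$ have mean zero. As $\lambda_j\ge1$, the remainder is at most $C|s_{lj}|^3$. Now
$$
s_{lj}=t\,g_1^*A^*\diag\big((\xi_{ij})_i\big)\,Q\diag(\beta_l)A\,g_2
$$
is a Gaussian bilinear form. By \eqref{spread}, its matrix has Frobenius norm at most $t\|A\|\|\beta_l\|\le t\kappa R^2$. Its fourth moment is at most $9$ times the square of its second moment, whence
$$
\E|s_{lj}|^3\le C(t\kappa R^2)^3=C\kappa t\,R^5L/K\le C\kappa t.
$$
Since $\sum_l|\varphi_{lj}|=f(\be_j)\le2$, the remainders add up to at most $C\kappa t$.

For the term of order $1$, two Gaussian integrations by parts give
$$
\E\big[\psi'(X_l)\scp{a_i}{g_1}\scp{a_k}{g_2}\big]=\alpha_{li}\alpha_{lk}\,\E\psi'''(X_l)=-\frac{\alpha_{li}\alpha_{lk}}{4\sqrt{2\pi}}.
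$$
With $\zeta_l=\alpha_l\circ\beta_l$, we have shown that
$$
\Big|\Delta+\frac t{4\sqrt{2\pi}}\sum_l\scp{m_l\circ\alpha_l}{Q\zeta_l}\Big|\le C\kappa t.
$$
Replacing $m_l$ by $\sigma_l\beta_l$ changes the sum by at most $\sum_l\|m_l-\sigma_l\beta_l\|_\infty\|\alpha_l\|^2\le C\kappa$. The new sum is $\sum_l\sigma_l\scp{\zeta_l}{Q\zeta_l}$, and \emph{all its terms are nonnegative}. For $i\in T$, Cauchy--Schwarz gives
$$
\scp{\zeta_i}{Q\zeta_i}\ge\zeta_{ii}^2/(Q^{-1})_{ii}\ge\alpha_{ii}^2\beta_{ii}^2/3.
$$
By \eqref{diag}, $|\Delta|\ge(c-C\kappa)t$. This contradicts Step 4 when $\kappa$ is small enough.
\end{proof}

For part (ii), we show that averaging improves the $\sqrt\delta$ of \eqref{conv} to nearly $\delta$.

\begin{lemma}
\label{lem:smooth}
If $1/K\le\delta\le10^{-4}$, then \eqref{A} implies \eqref{smooth} with $\theta=C\delta\log(1/\delta)$.
\end{lemma}

\begin{proof}
Normalize $\|v\|=\sqrt K$ and let $\Omega=8\log(1/\delta)$. The functions $F_u(t)=\E f(u+g+tv)$ and $\bar F_u(t)=\E(\|u+g\|^2+Kt^2)^{1/2}$ satisfy
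\begin{equation}
\label{FF}
|F_u(t)-\bar F_u(t)|\le\delta\big(\|u\|+\sqrt K(1+|t|)\big).
\end{equation}
Write $a_l=\scp{\varphi_l}u$, $b_l=\scp{\varphi_l}v$ and $\tau_l=\|\varphi_{l,I}\|$. Almost everywhere, $F_u'$ equals $D(t)=\sum_lb_l\,\E\sgn(a_l+tb_l+\tau_lg)$. We must bound $D(0)$.

Take a real even Schwartz function $k$ whose Fourier transform $\hat k$ equals $1$ on $[-1,1]$, and let $k_\Omega(t)=\Omega k(\Omega t)$. As $\bar F_u$ is even, integration by parts and \eqref{FF} give
$$
\Big|\int k_\Omega D\Big|=\Big|\int k_\Omega'\,(F_u-\bar F_u)\Big|\le C\Omega\delta(\|u\|+\sqrt K).
$$
We claim that
$$
\Big|D(0)-\int k_\Omega D\Big|\le CW(\Omega),\qquad W(s):=\sum_{l:\,b_l\ne0}|b_l|\,e^{-s^2\tau_l^2/(2b_l^2)}.
$$
A row with $\Omega\tau_l\le|b_l|$ contributes at most $C|b_l|$, which is enough. For the other rows, use $\E\sgn(a+\tau g)=\frac2\pi\int_0^\infty\sin(sa)e^{-s^2\tau^2/2}\frac{ds}s$. Their contribution is
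$$
\frac{2b_l}\pi\int_{\Omega/|b_l|}^\infty\sin(sa_l)\big(1-\hat k(sb_l/\Omega)\big)e^{-s^2\tau_l^2/2}\,\frac{ds}s,
$$
and the claim follows.

It remains to bound $W(\Omega)$. The finite measure $F_0''$ has Fourier transform $2W$, which is even and nonincreasing on $[0,\infty)$. The transform of $(1+t^2)^{-3/2}$ is $O(e^{-|s|/2})$, by a shift of the contour. So the transform of $\bar F_0''$ has modulus at most $C\sqrt K\,\E e^{-|s|\|g\|/(2\sqrt K)}$. Choose an even Schwartz function $\chi$ with $\chi(0)=1$ and with $\hat\chi\ge0$ supported in $\{\frac12\le|s|\le1\}$. By \eqref{FF} and the bound $\mathbb P(\|g\|\le\sqrt K/2)\le C/K$,
\begin{align*}
2W(\Omega)\le\int\chi(\Omega t)\,F_0''(dt)&=\Omega^2\!\int\chi''(\Omega t)(F_0-\bar F_0)(t)\,dt+\int\chi(\Omega t)\bar F_0''(t)\,dt\\
&\le C\sqrt K\,(\Omega\delta+e^{-\Omega/8}+1/K)\le C\Omega\delta\sqrt K.
\end{align*}
Hence $|D(0)|\le C\Omega\delta(\|u\|+\sqrt K)$, as required.
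\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Since $2\sgn a=\sign a-\sign(-a)$, \eqref{B} implies \eqref{smooth} with $\theta=\delta$. Under \eqref{A} alone, \eqref{conv} and Lemma~\ref{lem:smooth} give \eqref{smooth} with $\theta=\min(1,C\delta\log(1/\delta))\ge\delta$. In both (i) and (ii), Lemma~\ref{lem:key} applies to the support $T$ of $n_S$. It provides $j$ with $q(\be_j)\ge1-2\cdot10^{-4}$.

This one column controls $p$ on all of $\Sigma_K$. Let $v\in\Sigma_K$ be a unit vector, and let $a,b\ge0$ satisfy $a^2+b^2=1$. Apply $|r+s|+|r-s|=2\max(|r|,|s|)$ to each row, then \eqref{A} and the parallelogram law:
$$
a\,p(v)+b\,q(\be_j)\le\tfrac12\big(f(av+b\be_j)+f(av-b\be_j)\big)\le1+\delta.
$$
Thus $p(v)^2\le(1+\delta)^2-q(\be_j)^2$, and $p(v)\le0.025$.

Split any $h\in\R^N$ into blocks $h^0,h^1,\dots$ of $K$ entries (the last one possibly shorter), in order of decreasing modulus. Then $\sum_{k\ge1}\|h^k\|\le Z:=\|h\|_1/\sqrt K$. By \eqref{conv}, $f(h)\ge\scp{z(h^0)}h\ge(1-\delta)\|h^0\|-0.02Z$. Also $p(h)\le0.025(\|h^0\|+Z)$. So
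$$
q(h)-p(h)=f(h)-2p(h)\ge0.94\|h^0\|-0.07Z.
$$
The triangle inequality gives
\begin{align}
\|n-\Phi h\|_1-\|n\|_1&\ge\nu M\big(q(h)-p(h)\big)-2\|n-n_S\|_1,\label{res}\\
\|x+h\|_1-\|x\|_1&\ge\|h\|_1-2\sqrt K\big(\|h^0\|+e_0(K)\big).\label{cone}
\end{align}
Combining the last three inequalities with $\|h\|\le\|h^0\|+Z$, we find
$$
J(x+h)-J(x)\ge\tfrac14\|h\|-\frac{2\|n-n_S\|_1}{\nu M}-\tfrac23e_0(K).
$$
For $h=x^*-x$, the left side is at most $(\epsilon-\|n\|_1)/(\nu M)$, and \eqref{main} follows. For a minimizer of $J$ it is at most $0$, which proves the remark above.

For (iii), take $S_0$ rows from Lemma~\ref{lem:gauss}, append $M-S_0$ zero rows and set $\nu=\sqrt{2/\pi}\,S_0/M$. The two pairs $(x,n)=\pm(\be_1,-\Phi\be_1)$ have the same $y$ and the same $\|n\|_1$.
\end{proof}

\section{BPDN-$\ell_1$ distortion threshold}
\label{sec:thr}

We now drop \eqref{B} and the restriction on $K$, and assume only
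\begin{equation}
\label{dist}
\nu\|u\|\le\tfrac1M\|\Phi u\|_1\le\gamma\nu\|u\|.
\end{equation}
Let $H(r)=\E\max(r+g,0)$ and $H_0=H(0)=1/\sqrt{2\pi}$. Then $H'$ is the Gaussian distribution function, $H''$ is the Gaussian density, and $H=rH'+H''$. Define
$$
B(r)=\frac{r^2+H_0^2-H(r)^2}{2(H(r)-H_0)},\qquad b_*=\sup_{r>0}B(r),\qquad\tau=H_0+b_*,
$$
$$
\varrho(r)=\sqrt{r^2+\tau^2},\qquad\Gamma(r)=\frac{H(r)+b_*}{\varrho(r)},\qquad\gamma_*=\sup_{r\ge0}\Gamma(r).
$$
For $r>0$, the inequality $b_*\ge B(r)$ is equivalent to $\Gamma(r)\ge1$, and likewise for equality. Numerically, $b_*\approx0.0389$ and $\gamma_*\approx1.142$.

\begin{theorem}
\label{thm:thr}
\begin{itemize}
\item[(i)] For $1\le\gamma<\gamma_*$ there is an integer $t=t(\gamma)$ with the following property. If $K\ge1$, $N\ge tK$ and \eqref{dist} holds on $\Sigma_{tK}$, then for all $S\le KL$, all $x$ and all $\|n\|_1\le\epsilon$,
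$$
\|x^*-x\|\ \le\ \frac8{\gamma_*-\gamma}\cdot\frac{\epsilon-\|n_S\|_1}{\nu M}+e_0(K).
$$
\item[(ii)] For $\gamma>\gamma_*$ and $N\ge2$, some $\Phi$ satisfies \eqref{dist} on all of $\R^N$ and has the following property. For every multiple $x$ of $\be_1$ there is a $1$-sparse $n$ such that $x^*=0$ for all $\epsilon\ge\|n\|_1$.
\end{itemize}
\end{theorem}

The endpoint $\gamma=\gamma_*$ is not decided here. The next inequality will show that the example in (ii) is extremal.

\begin{lemma}
\label{lem:cert}
There are $0<r_2<r_1$ with $\Gamma(r_1)=1$ and $\Gamma(r_2)=\gamma_*$, and numbers $c_1\in(0,1)$ and $c_0\ge0$, such that
\begin{equation}
\label{cert}
H(\alpha r_2)\ge c_1H(\alpha r_1)+(1-c_1)H_0+c_0\alpha\qquad\text{for all }\alpha\ge0,
\end{equation}
with equality at $\alpha=1$. Moreover, $c_2:=r_2-c_1r_1-c_0$ lies in $[0,r_2]$.
\end{lemma}

\begin{proof}
We first locate the two extrema, using tabulated Gaussian values. The tangents of the convex function $H$ at $0$ and $1$ give $H(r)\ge H_0+r/2$ and $H(r)\ge0.841r+0.241$ for $r\ge0$. They show that $B\le0$ on $(0,\frac12]$ and on $[\frac12,1]$, respectively. Since $H(r)\ge r$, we have $B(r)\le H_0^2/(2(H(r)-H_0))$. This is below $0.12$ for $r\ge1$ and below $0.038$ for $r\ge2.5$, whereas $B(2)>0.038$. So $B$ attains its supremum at some $r_1\in(1,2.5)$, where $\Gamma(r_1)=1$, and $0.43<\tau<0.52$.

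For such $\tau$, $\Gamma(0.3)\ge(\tau+0.167)/\sqrt{\tau^2+0.09}>1.13$. As $\Gamma(0)=\Gamma(\infty)=1$, the supremum of $\Gamma$ is attained at a critical point $r_2>0$. At any critical point,
$$
\Gamma(r)^2=H'(r)^2+\tau^2\big(H'(r)/r\big)^2.
$$
The first term increases with $r$ and the second decreases. Bounding them at the endpoints of $[0.4,0.6]$, $[0.6,1]$ and $[1,\infty)$ shows that their sum is below $1.26<1.13^2$ for $r\ge0.4$. Hence $r_2<0.4$.

Set
$$
c_1=\frac{1-e^{-r_2^2/2}}{1-e^{-r_1^2/2}},\qquad c_0=r_2H'(r_2)-c_1r_1H'(r_1).
$$
With $\Xi(r)=rH'(r)/(1-e^{-r^2/2})$, the condition $c_0\ge0$ means $\Xi(r_2)\ge\Xi(r_1)$. On one side, $\Xi(r_2)\ge2H'(r_2)/r_2\ge5H'(0.4)>3$. On the other, $\Xi(r)\le r+2/r\le3$ on $[1,2]$, and $\Xi(r)\le2.5/(1-e^{-2})<3$ on $[2,2.5]$. So $c_0\ge0$.

Let $D(\alpha)$ be the left side of \eqref{cert} minus the right side. Our choices give $D(0)=D(1)=D'(1)=0$. The function $D''(\alpha)=r_2^2H''(\alpha r_2)-c_1r_1^2H''(\alpha r_1)$ vanishes at most once on $(0,\infty)$, and can only pass from negative to positive values. By Rolle's theorem it does so at some $\alpha_1\in(0,1)$. On $[\alpha_1,\infty)$, $D$ is convex with a double zero at $1$, hence nonnegative. On $[0,\alpha_1]$ it is concave with nonnegative end values. This proves \eqref{cert}. Dividing by $\alpha\to\infty$ gives $c_2\ge0$.
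\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
(i) We choose a large integer $d$, then a large integer $t'$, both depending only on $\gamma$. Put $t=4dt'$, $s=t'K$ and $m=2ds=tK/2$. Let $T$ be the support of $n_S$, and fix a unit vector $v\in\Sigma_m$.

We first find $d$ directions on which $p$ is small. Outside the support of $v$ there are $d$ disjoint blocks of $N'=\lfloor N/(2d)\rfloor\ge\max(2s,N/(4d))$ coordinates. On each block, the $s$-sparse vectors of the unit ball contain a $\frac12$-separated set of at least $\exp(cs\log(eN'/s))$ points. This is the standard packing bound, which follows from volume comparison when $N'/s$ is bounded and from the Gilbert--Varshamov argument otherwise. Since $L\le(1+\log t)\log(eN'/s)$, this number exceeds $(1+8d)^{KL}$ for large $t'$.

The map $w\mapsto(\scp{\varphi_l}w)_{l\in T}$ sends these points into the $\ell_1$ ball of radius $2$ of $\R^T$. By volume comparison, two images are within $\ell_1$ distance $1/(2d)$. Normalize the difference of the two points. We obtain unit vectors $w_1,\dots,w_d\in\Sigma_{2s}$, one on each block, with $p(w_k)\le1/d$.

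Let $G=\tau d^{-1/2}\sum_kg_kw_k$ with independent $g_k$, and let $\Psi(r)=\E f(rv+G)$ for $r\ge0$. As $rv+G\in\Sigma_{tK}$ and $\E\big|\|G\|-\tau\big|\le Cd^{-1/2}$,
\begin{equation}
\label{Psi}
\varrho(r)-Cd^{-1/2}\le\Psi(r)\le\gamma\varrho(r).
\end{equation}
Let $a_l=|\scp{\varphi_l}v|$, and let $\sigma_l$ be the standard deviation of $\scp{\varphi_l}G$. Then $\sum_{l\in T}\sigma_l\le\tau d^{-1/2}\sum_kp(w_k)\le d^{-1/2}$. Also $\E|ra_l+\sigma_lg|=2\sigma_lH(ra_l/\sigma_l)-ra_l$, read by continuity if $\sigma_l=0$. Hence
$$
\Psi(r)=\sum_{l\notin T}2\sigma_lH(ra_l/\sigma_l)-r\big(q(v)-p(v)\big)+O(d^{-1/2}).
$$
Apply \eqref{cert} with $\alpha=a_l/\sigma_l$, multiply by $2\sigma_l$ and sum over $l\notin T$. This gives
$$
\Psi(r_2)\ge c_1\Psi(r_1)+(1-c_1)\Psi(0)+c_0f(v)-c_2\big(q(v)-p(v)\big)-Cd^{-1/2}.
$$
After adding $b_*$ to both sides, the equality case of \eqref{cert} reads
$$
\gamma_*\varrho(r_2)=c_1\varrho(r_1)+(1-c_1)\varrho(0)+c_0.
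$$
With \eqref{Psi} and $f(v)\ge1$, we deduce that $c_2(q(v)-p(v))\ge(\gamma_*-\gamma)\varrho(r_2)-Cd^{-1/2}$. Since $0\le c_2\le\varrho(r_2)$, for large $d$ we have
$$
q(v)-p(v)\ge\mu\|v\|\quad\text{for all }v\in\Sigma_m,\qquad\mu:=(\gamma_*-\gamma)/2.
$$

Split $h=x^*-x$ into sorted blocks of size $m$. As before, this gives $q(h)-p(h)\ge\mu\|h\|-3\|h\|_1/\sqrt m$. By \eqref{cone}, $\|h\|_1\le2\sqrt K(\|h\|+e_0(K))$. By \eqref{res}, $q(h)-p(h)\le2(\epsilon-\|n_S\|_1)/(\nu M)$. Taking $t'$ so large that $6\sqrt{K/m}\le\mu/2$ yields (i).

\medskip
(ii) For $u=(s,w)\in\R\times\R^{N-1}$, let
$$
F(u)=\frac{|s|}2+\frac12\,\E\Big|s+\frac{\scp gw}\tau\Big|+\frac{b_*}\tau\sqrt{\frac\pi2}\;\E|\scp gw|.
$$
If $w\ne0$ and $r=\tau|s|/\|w\|$, then $F(u)=(H(r)+b_*)\|w\|/\tau=\Gamma(r)\|u\|$. Hence $\|u\|\le F(u)\le\gamma_*\|u\|$ on $\R^N$.

Replace both expectations by averages over independent samples of $g$. The result has the form $\|\Phi u\|_1$, where the first row of $\Phi$ is $\be_1/2$. By the law of large numbers and compactness of the sphere, a large enough sample gives \eqref{dist} on $\R^N$ for some $\nu$. For every sample, the first row carries exactly half of $\|\Phi\be_1\|_1$. Let $x$ be a multiple of $\be_1$, and let $n$ cancel the first measurement. Then $\|y\|_1=\|n\|_1\le\epsilon$. So $0$ is feasible, and it is the only solution of BPDN-$\ell_1$.
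\end{proof}

\paragraph*{Remark on the condition of \cite{J}:} Take $\gamma=1.15$ in (ii). Replace each row $\varphi$ other than the first by the two rows $\pm\varphi/2$, and rescale so that $\frac1M\|\Phi u\|_1/\|u\|\in[1.5,1.725]$. In the notation of \cite{J}, we may then take $\nu-\delta_{2K}=1.5$ and $\delta_{3K}=0.9$. Indeed, the argument for \eqref{conv} gives the bound $\sqrt{1.725^2-1.5^2}<0.9$ when $u\ne0$. When $u=0$, only the first row contributes, and it gives at most $1.725/2<0.9$. So this matrix satisfies $\delta_{2K}+\delta_{3K}\le\nu-\frac12$, yet it does not correct a single gross error.

\end{document}
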